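\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{dfn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand{\ex}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\cala}{\mathcal{A}}
\newcommand{\calc}{\mathcal{C}}
\newcommand{\cald}{\mathcal{D}}
\newcommand{\calm}{\mathcal{M}}
\newcommand{\drcr}{\texttt{DRCR}}
\newcommand{\pip}{\texttt{PIP}}
\newcommand{\preg}{\mathtt{PREG}_T}

\begin{document}

\title{Minimax Policy Regret for Online Algorithms\\ with Uncertainty-Quantified Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An online algorithm that receives uncertainty-quantified (UQ) predictions over many instances can learn how to use them. Sun et al.\ (ICML 2024) gave a learner that, for $d$-dimensional predictions, has regret $\tilde O(T^{(d+1)/(d+2)})$ against every Lipschitz upper bound on the expected competitive ratio. We determine how far this guarantee can be improved. For Lipschitz upper bounds it is tight. The distributionally-robust competitive ratios that motivate it, however, are concave and often affine in the reported confidence. For such upper bounds we prove that the minimax regret is $\Theta(T^{(d+2)/(d+4)})$, and that further smoothness does not help. In particular, for ski rental with a probabilistic interval prediction, the exponent drops from $2/3$ to $3/5$ and no lower, even if the predictions are exactly calibrated. We also give an auction-based learner that attains these rates in polynomial time, up to a factor $\sqrt{\log T}$.
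\end{abstract}

\section{Introduction}

Algorithms with predictions use a forecast of the input to improve on worst-case guarantees~\cite{LV21,PSK18}. Many forecasters also report their confidence, and Sun, Huang, Christianson, Hajiesmaili, Wierman and Boutaba~\cite{Sun24} showed how to use this \emph{uncertainty quantification} (UQ). If a prediction fails with probability at most $\delta$, an algorithm with consistency $\eta$ and robustness $\gamma$ has \emph{distributionally-robust competitive ratio} (\drcr) equal to $(1-\delta)\eta+\delta\gamma$. They minimize this quantity exactly for ski rental and online search.

The \drcr\ assumes that a failed prediction fails in the worst possible way. Real failures may be milder, and then a smaller upper bound on the cost holds, although the decision-maker does not know it. Sun et al.\ therefore also study a sequence of $T$ instances. Their $\epsilon$-net learner competes with \emph{every} cost upper bound that is $L$-Lipschitz in the UQ prediction, with regret $\tilde O(L^{d/(d+2)}T^{(d+1)/(d+2)})$ in dimension $d$ \cite[Theorem 5]{Sun24}. For ski rental this becomes $\tilde O(T^{2/3})$ \cite[Corollary 1]{Sun24}.

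Unlike their single-instance results, these guarantees come without lower bounds. They also ignore the fact that $(1-\delta)\eta+\delta\gamma$ is affine in $\delta$, which suggests that regret $\sqrt T$ might be possible. This leads to the question of this paper:
\begin{center}
\textit{How fast can one learn to use UQ predictions, and how much does the form of the \drcr\ help?}
\end{center}
Table~\ref{tab} gives the answer. It rests on three contributions.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
Cost upper bounds & Known~\cite{Sun24} & Minimax regret & $d=1$\\
\hline
Lipschitz & $\tilde O(T^{\frac{d+1}{d+2}})$ & $\Theta(T^{\frac{d+1}{d+2}})$ & $T^{2/3}$\\
H\"older of order $\beta\in[1,2]$ & same & $\Theta(T^{\frac{d+\beta}{d+2\beta}})$ & $T^{\frac{1+\beta}{1+2\beta}}$\\
H\"older of any order $\beta\ge2$ & same & $\Theta(T^{\frac{d+2}{d+4}})$ & $T^{3/5}$\\
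Lipschitz and concave, or affine & same & $\Theta(T^{\frac{d+2}{d+4}})$ & $T^{3/5}$\\
\hline
\end{tabular}
\caption{The upper bounds hold for every problem with $O(\sqrt T)$ static regret. The lower bounds hold for ski rental with exactly calibrated predictions.}
\label{tab}
\end{table}

\paragraph{Lower bounds under calibrated predictions}
Our main result is that a \drcr\ with an unknown ambiguity set forces regret $\Omega(T^{(d+2)/(d+4)})$, although it is affine in the prediction (Theorem~\ref{thm:lb}). We construct a single ambiguity set that contains $T^{d/(d+4)}$ independent testing problems, each of which is the worst case for a different reported confidence. The same construction shows that the Lipschitz guarantee of~\cite{Sun24} is tight in both $T$ and $L$.

\paragraph{Matching upper bounds}
One learner attains all the rates in Table~\ref{tab} without knowing which class applies (Theorem~\ref{thm:ub}). Like the learner of~\cite{Sun24}, it needs only a master algorithm with low static regret. A new learner is necessary, since no tuning of the $\epsilon$-net beats its known rate even on affine costs (Proposition~\ref{pro:net}).

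\paragraph{An auction-based algorithmic approach}
To obtain polynomial running time, we let candidate upper bounds bid for control of each instance. The resulting learner competes with the pointwise minimum of any set of correct candidates (Theorem~\ref{thm:auction}), and loses only a factor $\sqrt{\log T}$ against the minimax rates (Corollary~\ref{cor:eff}).

\subsection{Related Literature}

\paragraph{Algorithms with UQ predictions}
Our model and benchmark are those of~\cite{Sun24}, whose bounds are, to our knowledge, the best available for this benchmark. Yoshinaga and Kawase~\cite{YK26} show that the \drcr\ remains affine in the accuracies of several nested predictions, and hence that the optimal \drcr\ is concave. They treat a single instance, whereas we ask what this structure is worth for learning. Calibrated predictions for ski rental are studied in~\cite{SVW25}, and learning through cost upper bounds in~\cite{KBTV22}. Restricting the adversary to a set of distributions goes back to~\cite{KP00}.

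\paragraph{Online learning}
The $\epsilon$-net method is due to Hazan and Megiddo~\cite{HM07}. Our testing argument is the standard hypercube construction of nonparametric statistics~\cite{AT07,RZ10}. The new step is to place the hypercube under an \emph{affine} upper bound that is tight at the optimal decisions. When the expected cost itself is smooth, the regret exponent keeps improving with the order of smoothness~\cite{HKM22}. Our results show that for upper bounds the improvement stops at order two. Fishelson et al.~\cite{FKO25} obtain the exponents $\frac{d+1}{d+2}$ and $\frac{d+2}{d+4}$ as upper bounds for a different problem, swap regret over a convex action set, by a related discretization. The convex approximation results we use are classical~\cite{Dud74,BI75,Bro76}.

\paragraph{Learning with markets}
Appel and Kosoy~\cite{AK25} study regret against the robust value of an unknown convex model, and use a prediction market for estimation. The idea of auctioning a decision among hypotheses that promise a payoff appears in Oesterheld, Demski and Conitzer~\cite{ODC23}, with asymptotic guarantees. We combine it with a uniform price and a multiplicative update in the style of~\cite{CMS07,BM07} to obtain near-optimal finite-time bounds.

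\section{Policy Regret with UQ Predictions}

Let $\Omega$ parameterize a class of online algorithms, and let $f(w,I)$ be the competitive ratio of algorithm $w$ on instance $I$. When an argument of $f$ is a distribution, we mean the expected value. UQ predictions lie in a set $\Theta\subseteq[0,1]^d$. Norms are Euclidean, and the constants $c,C$ and those hidden in $O(\cdot)$ depend only on $d$ unless stated otherwise.

An \emph{environment} consists of instance distributions $\{\xi_\theta\}_{\theta\in\Theta}$ and a fixed sequence $\theta_1,\dots,\theta_T\in\Theta$. In round $t$ the learner sees $\theta_t$ and chooses $w_t$, possibly at random. An instance $I_t\sim\xi_{\theta_t}$ is then drawn independently and revealed. The expected cost is $F(w;\theta)=f(w,\xi_\theta)$, and a \emph{cost upper bound} is any function $U\ge F$ on $\Omega\times\Theta$. The policy regret of~\cite{Sun24} is
\[
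\preg(U)=\ex\sum_{t\in[T]}f(w_t,I_t)-\sum_{t\in[T]}U^*(\theta_t),\qquad U^*(\theta):=\inf_{w\in\Omega}U(w;\theta).
\]
The learner knows neither the environment nor $U$. The minimax regret of a class of upper bounds is the least worst-case value of $\preg(U)$, where the worst case is over environments and their upper bounds in the class.

\paragraph{Regular upper bounds}
One one-sided condition covers all the classes in Table~\ref{tab}.

\begin{dfn}\label{dfn:reg}
For $\beta\in[1,2]$, a function $U$ is $(\beta,L)$-regular if for every $w\in\Omega$ and $x\in\Theta$ there is a vector $g$ with $\|g\|\le L$ such that
\[
U(w;\theta)\le U(w;x)+\langle g,\theta-x\rangle+L\|\theta-x\|^\beta\qquad\text{for all }\theta\in\Theta.
\]
\end{dfn}

An $L$-Lipschitz function is $(1,L)$-regular, with $g=0$. On a convex $\Theta$, Taylor's theorem shows that a function with bounded H\"older norm of order $\beta\ge1$ is $(\min\{\beta,2\},O(1))$-regular. A concave $L$-Lipschitz function is $(2,L)$-regular: take $g$ to be a supergradient of its concave $L$-Lipschitz extension $\theta\mapsto\sup_{x\in\Theta}\{U(w;x)-L\|\theta-x\|\}$.

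\paragraph{Concavity of the \drcr}
For ambiguity sets $\cald_\theta$, the \drcr\ is $U(w;\theta)=\sup_{\xi\in\cald_\theta}f(w,\xi)$. If $\{(\theta,\xi):\xi\in\cald_\theta\}$ is convex, then mixing two distributions shows that $U$ is concave in $\theta$. This holds when $\theta$ lists bounds on the probabilities of fixed events or on moments. It continues to hold when the distributions are further restricted to an unknown convex set.

\section{Lower Bounds for Ski Rental with UQ Prediction}

\paragraph{Problem statement}
The season lasts $N\in[\bar N]$ days, renting costs $1$ per day, and buying costs $B$. A player who plans to buy on day $Y$ pays $N$ if $N<Y$, and $Y-1+B$ otherwise. The ratio $f(Y,N)$ is this payment divided by $\min\{N,B\}$. An online algorithm is a distribution $y$ of $Y\in[\bar N+1]$.

Fix days $P_1,\dots,P_d$. The prediction $\theta$ assigns probability $\theta_i$ to the event $N=P_i$, and probability $\delta=1-\sum_i\theta_i$ to a \emph{miss}. An environment is \emph{calibrated} if $\xi_\theta(P_i)=\theta_i$ for all $i$ and $\theta$. Write $e_N$ for the point mass at $N$. If the distribution of $N$ on a miss always lies in a compact convex set $\calm$, the ambiguity set is $\cald_\theta=\sum_i\theta_ie_{P_i}+\delta\calm$, and the \drcr\ is
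\begin{equation}\label{eq:UM}
U_\calm(y;\theta)=\sum_{i\in[d]}\theta_i\,f(y,P_i)+\delta\max_{b\in\calm}f(y,b).
\end{equation}
This function is affine in $\theta$. When $d=1$ and $\calm$ contains all distributions, it is the \drcr\ of~\cite{Sun24} for the probabilistic interval prediction $\pip(\ell,u;\delta)$ with $\ell=u=P_1$. In this section we take
\[
B=2,\qquad P_i=2i+2,\qquad Q:=P_{d+1}=2d+4,\qquad \bar N=2d+6.
\]
For $d=1$ this gives $B=2$ and $\bar N=8$, the values used in the experiments of~\cite{Sun24}.

\subsection{Warm-up: Two Easy Cases}

If $\calm$ is known, minimizing \eqref{eq:UM} in every round gives regret at most $0$. Learning therefore matters only for unknown upper bounds.

If $\calm=\{b\}$ is an unknown singleton and the environment is calibrated, each miss is a fresh sample from $b$. Optimizing against the empirical miss distribution $\hat b$ loses $O(\delta_t\|\hat b-b\|_1)$ in round $t$. Since $\delta_t$ is the probability of a miss, we may charge this loss to the misses. The regret is then $O(\sum_{n\le T}n^{-1/2})=O(\sqrt T)$.

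The $\epsilon$-net learner cannot exploit even this case. It sends $\theta_t$ to the nearest net point within distance $\epsilon$, and makes $\theta_t$ a new net point if there is none. Each net point runs its own copy of a master algorithm, which sees only the instances sent to it.

\begin{pro}\label{pro:net}
For every $T$, every $\epsilon>0$ and every master algorithm, there is a calibrated environment with a single miss distribution $b$ on which the $\epsilon$-net learner has $\preg(U_{\{b\}})\ge c\,T^{(d+1)/(d+2)}$.
\end{pro}

\subsection{A Lower Bound for All Learners}

When $\calm$ is unknown and may contain many distributions, no learner achieves $\sqrt T$.

\begin{thm}\label{thm:lb}
For every $d\ge1$ there are a convex polytope $\Theta$ and constants $c>0$, $L_0\ge1$ such that the following hold for every learner and every $T$.
\begin{enumerate}
\item[(i)] There are a calibrated environment and a compact convex set $\calm$ containing all its miss distributions such that
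\[
\preg(U_\calm)\ge c\,T^{\frac{d+2}{d+4}}.
\]
\item[(ii)] For all $\beta\in[1,2]$ and $L_0\le L\le T^{\beta/d}$, there is a calibrated environment whose expected cost $F$ is $L$-Lipschitz and $(\beta,L)$-regular, such that
\[
\preg(F)\ge c\,L^{\frac{d}{d+2\beta}}\,T^{\frac{d+\beta}{d+2\beta}}.
\]
\end{enumerate}
\end{thm}

The difficulty in (i) is that \eqref{eq:UM} maximizes over the same set $\calm$ for every $\theta$. A miss distribution that is hard to learn at one prediction may raise the benchmark at all others, and so cancel the regret. We prevent this by placing the miss distributions on a curved surface. Each one is then the worst case for an algorithm that is optimal at its own prediction.

It is convenient to describe a prediction by its odds $r=\theta/\delta$, so that $\delta=1/(1+\sum_ir_i)$.

\begin{lem}\label{lem:family}
There are a closed cube $R\subset(0,1/d)^d$ of side $s_0>0$, a number $z_0>0$, and distributions
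\[
b_{r,z}=b_{r,0}+z\,(e_Q-e_{\bar N}),\qquad r\in R,\ |z|\le z_0,
\]
with the following properties. They are polynomial in $r$, give no mass to $P_1,\dots,P_d$, and give mass at least $z_0$ to each of $Q$ and $\bar N$. Moreover, with $\xi_{r,z}=\delta\,(b_{r,z}+\sum_ir_ie_{P_i})$:
\begin{enumerate}
\item[(a)] Call a day $Y$ \emph{wrong} if $z>0$ and $Y\le Q$, or if $z<0$ and $Y>Q$. Under $\xi_{r,z}$, every wrong day costs at least $|z|/2$ more than the best day.
\item[(b)] For each $(r,z)$, some $y$ that minimizes $f(y,\xi_{r,z})$ satisfies
\[
f(y,b_{r',z'})\le f(y,b_{r,z})-\tfrac12\|r'-r\|^2+|z'-z|\qquad\text{for all }r'\in R,\ |z'|\le z_0.
\]
\end{enumerate}
\end{lem}

Lemma~\ref{lem:family} and Proposition~\ref{pro:net} are proved in Appendix~\ref{app:lb}.

\paragraph{Proof of Theorem~\ref{thm:lb}.}
Let $\Theta$ be the set of predictions whose odds lie in $R$. It is cut out by linear inequalities, so it is a convex polytope, and its diameter is at most $1$. For part (i), put $\beta=2$ and $L=1$ below. For a small constant $c_1\le z_0$, define
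\[
m=\big\lfloor(L^2T)^{\frac1{d+2\beta}}\big\rfloor,\qquad k=m^d,\qquad h=s_0/m,\qquad \zeta=c_1\sqrt{k/T}.
\]
Since $1\le L\le T^{\beta/d}$, we have $1\le k\le T$, and hence $\zeta\le z_0$. Also
\begin{equation}\label{eq:zeta}
\zeta h^{-\beta}=c_1s_0^{-\beta}m^{d/2+\beta}T^{-1/2}\le c_1s_0^{-2}L.
\end{equation}

Divide $R$ into $k$ cubes of side $h$. Let $r^1,\dots,r^k$ be their centers and $\theta^1,\dots,\theta^k$ the corresponding predictions. Fix a smooth $\omega:\bbr^d\to[0,1]$ with $\omega(x)=1$ for $\|x\|\le1/4$ and $\omega(x)=0$ for $\|x\|\ge1/2$. For $\sigma\in\{-1,1\}^k$, let
\[
z_\sigma(r)=\zeta\sum_{j\in[k]}\sigma_j\,\omega\big((r-r^j)/h\big)\in[-\zeta,\zeta].
\]
Environment $\sigma$ uses the distribution $\xi_{r,z_\sigma(r)}$ at odds $r$, and its predictions cycle through $\theta^1,\dots,\theta^k$. It is calibrated.

\emph{Step 1: the signs cannot be learned.}
Draw $\sigma$ uniformly, and consider a round with prediction $\theta^j$. Flipping $\sigma_j$ changes the distributions of at most $2T/k$ earlier instances. The masses at $Q$ and $\bar N$ are bounded below, so each change has $\chi^2$-divergence, and hence KL divergence, at most $C\zeta^2$. The total divergence is at most $2Cc_1^2\le1/2$ for small $c_1$. By Pinsker's inequality, the two histories are within total variation distance $1/2$. The learner therefore picks a wrong day with probability at least $1/4$. By Lemma~\ref{lem:family}(a), some $\sigma$ has
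\begin{equation}\label{eq:lb}
\preg(F)\ge\frac{\zeta T}{8}=\frac{c_1}{8}\sqrt{kT}\ge c\,L^{\frac d{d+2\beta}}T^{\frac{d+\beta}{d+2\beta}}.
\end{equation}
Fix this $\sigma$.

\emph{Step 2: part (i).}
Let $\calm$ be the convex hull of the compact set $\{b_{r,z_\sigma(r)}:r\in R\}$, so that $U_\calm\ge F$. If $c_1\le s_0^2/64$, then \eqref{eq:zeta} gives $2\zeta\le\frac12(h/4)^2$. As $z_\sigma$ is constant within distance $h/4$ of $r^j$,
\[
|z_\sigma(r')-z_\sigma(r^j)|\le\tfrac12\|r'-r^j\|^2\qquad\text{for all }r'\in R.
\]
Let $y^j$ be the algorithm given by Lemma~\ref{lem:family}(b) at $(r^j,z_\sigma(r^j))$. By the last inequality, $b_{r^j,z_\sigma(r^j)}$ maximizes $f(y^j,\cdot)$ over $\calm$. Hence
\[
U_\calm(y^j;\theta^j)=F(y^j;\theta^j)=\min_yF(y;\theta^j).
\]
It follows that $\preg(U_\calm)=\preg(F)$, and \eqref{eq:lb} proves (i).

\emph{Step 3: part (ii).}
Write
\[
F(y;\theta)=f(y,\xi_{r,0})+\big(f(y,Q)-f(y,\bar N)\big)\,\delta\,z_\sigma(r).
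\]
As functions of $\theta$, and uniformly in $y$, the first term has first and second derivatives $O(1)$. The second term has first derivatives $O(\zeta/h)$ and second derivatives $O(\zeta/h^2)$. Thus $\|\nabla F\|\le C(1+\zeta h^{-\beta})$, and over a distance $s\le1$ the gradient changes by
\[
O\big(s+\zeta\min\{1/h,\ s/h^2\}\big)\le C(1+\zeta h^{-\beta})\,s^{\beta-1}.
\]
By \eqref{eq:zeta}, $C(1+\zeta h^{-\beta})\le L$ once $L\ge L_0:=\max\{1,2C\}$ and $c_1\le s_0^2/(2C)$. So $F$ is $L$-Lipschitz, its gradient is $(\beta-1)$-H\"older with constant $L$, and it is $(\beta,L)$-regular. Now \eqref{eq:lb} proves (ii). \hfill$\square$

\section{Optimal Learning Algorithms with UQ Prediction}

\paragraph{Problem statement}
We return to a general online problem with bounded ratios, rescaled so that $f\in[0,1]$. As in~\cite{Sun24}, we are given a \emph{master algorithm} $\cala$. On every fixed sequence of $n\le T$ instances, its expected regret against every fixed $w$ is at most $\rho\sqrt n$, where $\rho\ge1$. For ski rental, exponential weights gives $\rho=O(\sqrt{\log\bar N})$~\cite{CL06}.

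We identify $\cala$ with the map from past instances to the distribution of its next choice, and call this distribution its \emph{proposal}. The map is deterministic, so the regret bound for proposals holds on every realized sequence.

\subsection{A Minimax-Optimal Algorithm}

\begin{thm}\label{thm:ub}
There is a learner, depending only on $\cala$, $d$ and $T$, with the following guarantee. For all $\beta\in[1,2]$ and $1\le L\le T^{\beta/d}$, every $(\beta,L)$-regular cost upper bound $U$ satisfies
\[
\preg(U)=O\Big(\rho\,L^{\frac d{d+2\beta}}\,T^{\frac{d+\beta}{d+2\beta}}\Big).
\]
\end{thm}

Theorems~\ref{thm:lb} and~\ref{thm:ub} together give Table~\ref{tab}. Its last two rows follow because those classes are $(2,O(1))$-regular and, for a large enough norm bound, contain the affine functions \eqref{eq:UM}.

The gain over the $\epsilon$-net comes from replacing local constants by tangent planes. A net of $h^{-d}$ points approximates $U^*$ to accuracy $h$, whereas $h^{-d}$ tangent planes approximate a concave $U^*$ to accuracy $h^2$. The following notion records what a tangent plane guarantees.

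\begin{dfn}
A \emph{claim} is a function $\varphi:\Theta\to\bbr$. It is \emph{valid} if, for all weights $\mu_1,\dots,\mu_T\ge0$,
\[
\inf_{w\in\Omega}\sum_{t}\mu_tF(w;\theta_t)\le\sum_t\mu_t\varphi(\theta_t).
\]
\end{dfn}

Let $\calc$ be the class of concave $1$-Lipschitz functions $\psi:\bbr^d\to\bbr$ with $|\psi|\le1$ on $[0,1]^d$.

\begin{lem}\label{lem:env}
Let $U$ be a $(\beta,L)$-regular cost upper bound with $L\ge1$. For $h\in(0,1]$, put $\lambda=Lh^{\beta-2}$ and $\Lambda=4d\lambda$. There is a $\psi\in\calc$ such that:
\begin{enumerate}
\item[(a)] $\Lambda\psi(\theta)+\lambda\|\theta\|^2\le U^*(\theta)+Lh^\beta$ for all $\theta\in\Theta$;
\item[(b)] if $a$ is affine and $a\ge\psi$ on $[0,1]^d$, then $\Lambda a(\theta)+\lambda\|\theta\|^2$ is a valid claim.
\end{enumerate}
\end{lem}

\begin{lem}[cf.~\cite{Dud74,BI75}]\label{lem:poly}
For $\psi\in\calc$ and $h\in(0,1]$, there are at most $(4/h)^d$ affine functions $a_j\ge\psi$, each tangent to $\psi$ at a point of $[0,1]^d$, such that $\min_ja_j\le\psi+dh^2/4$ on $[0,1]^d$.
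\end{lem}

The learner of Theorem~\ref{thm:ub} aggregates over approximations of $\psi$. For each one, it runs a copy of $\cala$ per tangent plane. All proofs for this section are in Appendix~\ref{app:ub}.

\begin{cor}\label{cor:ski}
Consider ski rental with fixed $B,\bar N$ and predictions $\pip(\ell,u;\delta)$. One learner has regret $O_{B,\bar N}(T^{3/5})$ against all cost upper bounds of the form $(1-\delta)\eta_{\ell,u}(y)+\delta\gamma_{\ell,u}(y)$, where $\eta_{\ell,u}$ and $\gamma_{\ell,u}$ are unknown functions with values in $[1,\max f]$. For $B=2$ and $\bar N=8$, every learner has regret $\Omega(T^{3/5})$ against some such bound.
\end{cor}

\subsection{An Efficient Auction-Based Algorithm}

The learner above uses exponentially many experts. Algorithm~\ref{alg} instead keeps one bidder per claim. Each bidder offers the cost that its claim promises, plus a small margin. The lowest bidders share the instance, each up to its current wealth, and all of them are paid the highest accepted bid.

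A bidder with a valid claim tends to grow richer whenever the price exceeds its bid. Total wealth is bounded, so the price cannot stay above any valid bid for long.

\begin{algorithm}[h]
\caption{Auction among claims}
\label{alg}
\begin{algorithmic}[1]
\State \textbf{input:} claims $\varphi_1,\dots,\varphi_J$; master algorithm $\cala$; rate $\kappa\in(0,1/5]$;
\State give each bidder $j$ wealth $W_j=1/J$ and a copy $\cala_j$ of $\cala$;
\For{$t=1,\dots,T$}
\State receive $\theta_t$ and set $\mathrm{bid}_{j,t}=\min\{1,[\varphi_j(\theta_t)]^+\}+5\kappa$;
\State in order of increasing bids, give $j$ the share $p_{j,t}=\min\{W_j,\ 1-\text{shares already given}\}$;
\State set $\alpha_{j,t}=p_{j,t}/W_j$;
\State \textbf{if} $\sum_jp_{j,t}=1$ \textbf{then} set the price $\tau_t=\max\{\mathrm{bid}_{j,t}:p_{j,t}>0\}$ \textbf{else} set $\tau_t=2$;
\State follow $\cala_j$ with probability $p_{j,t}$, and play any $w$ with the remaining probability;
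\State observe $I_t$, and let $f_{j,t}$ be the cost of the proposal of $\cala_j$ on $I_t$;
\State update $W_j\leftarrow W_j+\kappa\,p_{j,t}(\tau_t-f_{j,t})$;
\State pass $I_t$ to $\cala_j$ with probability $\alpha_{j,t}$, using a fresh coin.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:auction}
For every nonempty set $S\subseteq[J]$ of valid claims, Algorithm~\ref{alg} satisfies
\[
\ex\sum_{t\in[T]}f(w_t,I_t)\le\sum_{t\in[T]}\min_{j\in S}\varphi_j(\theta_t)+5\kappa T+\frac{|S|}{\kappa}\Big(\ln\big(J(T+1)\big)+2\rho^2\Big).
\]
\end{thm}

The bound depends only logarithmically on $J$, so we can enter a fine grid of all possible tangent planes.

\begin{cor}\label{cor:eff}
Given $\beta\in[1,2]$ and $1\le L\le T^{\beta/d}$, Algorithm~\ref{alg} can be run with $J=O(T^4)$ explicit claims so that every $(\beta,L)$-regular cost upper bound $U$ satisfies
\[
\preg(U)=O\Big(\big(\rho+\sqrt{\log T}\big)\,L^{\frac d{d+2\beta}}\,T^{\frac{d+\beta}{d+2\beta}}\Big).
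\]
Each round requires one sort of $J$ bids and $O(J)$ calls to the master algorithm.
\end{cor}

\section{Concluding Remarks}

We have determined the minimax policy regret for learning with UQ predictions. The rate of Sun et al.\ is optimal under their Lipschitz assumption. Concavity, which distributionally-robust ratios have under natural forms of UQ, halves the effective dimension. Even an affine \drcr\ with calibrated predictions allows no further gain.

Some questions remain. Our constants depend on the ambient dimension $d$, and we have not optimized the dependence on $B$ and $\bar N$. The efficient learner loses a factor $\sqrt{\log T}$. Finally, our lower bounds are for ski rental. They rule out a better general theorem, but a problem whose ratio is curved in the algorithm parameter, such as online search, may admit faster rates.

\begin{thebibliography}{99}
\small
\bibitem{AK25} A.~Appel and V.~Kosoy. Regret bounds for robust online decision making. arXiv:2504.06820, 2025.
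\bibitem{AT07} J.-Y.~Audibert and A.~B.~Tsybakov. Fast learning rates for plug-in classifiers. \emph{Annals of Statistics}, 35(2), 2007.
\bibitem{BM07} A.~Blum and Y.~Mansour. From external to internal regret. \emph{JMLR}, 8, 2007.
\bibitem{Bro76} E.~M.~Bronshtein. $\varepsilon$-entropy of convex sets and functions. \emph{Siberian Mathematical Journal}, 17(3), 1976.
\bibitem{BI75} E.~M.~Bronshtein and L.~D.~Ivanov. The approximation of convex sets by polyhedra. \emph{Siberian Mathematical Journal}, 16(5), 1975.
\bibitem{CL06} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{CMS07} N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 66, 2007.
\bibitem{Dud74} R.~M.~Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{Journal of Approximation Theory}, 10(3), 1974.
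\bibitem{FKO25} M.~Fishelson, R.~Kleinberg, P.~Okoroafor, R.~Paes Leme, J.~Schneider, and Y.~Teng. Full swap regret and discretized calibration. In \emph{ALT}, 2025. arXiv:2502.09332.
\bibitem{HM07} E.~Hazan and N.~Megiddo. Online learning with prior knowledge. In \emph{COLT}, 2007.
\bibitem{HKM22} Y.~Hu, N.~Kallus, and X.~Mao. Smooth contextual bandits: Bridging the parametric and nondifferentiable regret regimes. \emph{Operations Research}, 2022. arXiv:1909.02553.
\bibitem{KBTV22} M.~Khodak, M.-F.~Balcan, A.~Talwalkar, and S.~Vassilvitskii. Learning predictions for algorithms with predictions. In \emph{NeurIPS}, 2022.
\bibitem{KP00} E.~Koutsoupias and C.~H.~Papadimitriou. Beyond competitive analysis. \emph{SIAM Journal on Computing}, 30(1), 2000.
\bibitem{LV21} T.~Lykouris and S.~Vassilvitskii. Competitive caching with machine learned advice. \emph{Journal of the ACM}, 68(4), 2021.
\bibitem{ODC23} C.~Oesterheld, A.~Demski, and V.~Conitzer. A theory of bounded inductive rationality. In \emph{TARK}, 2023. arXiv:2307.05068.
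\bibitem{PSK18} M.~Purohit, Z.~Svitkina, and R.~Kumar. Improving online algorithms via ML predictions. In \emph{NeurIPS}, 2018.
\bibitem{RZ10} P.~Rigollet and A.~Zeevi. Nonparametric bandits with covariates. In \emph{COLT}, 2010.
\bibitem{SVW25} J.~H.~Shen, E.~Vitercik, and A.~Wikum. Algorithms with calibrated machine learning predictions. In \emph{ICML}, 2025. arXiv:2502.02861.
\bibitem{Sun24} B.~Sun, J.~Huang, N.~Christianson, M.~Hajiesmaili, A.~Wierman, and R.~Boutaba. Online algorithms with uncertainty-quantified predictions. In \emph{ICML}, 2024. arXiv:2310.11558.
\bibitem{YK26} T.~Yoshinaga and Y.~Kawase. Analyzing the effect of prediction accuracy on the distributionally-robust competitive ratio. arXiv:2601.06813, 2026.
\end{thebibliography}

\appendix

\section{Technical Proofs for the Ski Rental Lower Bounds}\label{app:lb}

For a measure $\nu$ on $[\bar N]$, let $G(Y)=\sum_N\nu(N)f(Y,N)$. With $B=2$, postponing the purchase from day $Y$ to day $Y+1$ saves $1$ if $N=Y$ and costs $1$ if $N>Y$. Dividing by the offline optimum gives
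\begin{equation}\label{eq:inc}
2\big(G(Y+1)-G(Y)\big)=
\begin{cases}
\nu(N>1)-2\nu(1) & Y=1,\\
\nu(N>Y)-\nu(Y) & Y\ge2.
\end{cases}
\end{equation}

\subsection{Proof of Lemma~\ref{lem:family}}

Let $\bar r_i=5^{-i}/50$ for $i\in[d]$. For $r$ near $\bar r$, put $r_0:=5r_1$ and define $b=b_{r,z}$ by
\begin{gather*}
b(2)=\tfrac14,\qquad b(3)=q(r),\qquad b(P_i+1)=\frac{r_{i-1}-3r_i}{2}\quad(i\in[d]),\\
b(Q)=\frac{r_d}4+z,\qquad b(\bar N)=\frac{r_d}4-z.
\end{gather*}
The remaining mass goes to $N=1$. Here $q$ is a polynomial with $q(\bar r)=1/10$, which we specify after Claim 1.

Let $\nu=b+\sum_ir_ie_{P_i}$, so that $f(Y,\xi_{r,z})=\delta\,G(Y)$. Downward induction on $i$ gives
\begin{equation}\label{eq:tail}
\nu(N\ge P_{i+1})=r_i/2,\qquad i=0,\dots,d.
\end{equation}
At $(r,z)=(\bar r,0)$, all the listed masses are positive and $r_{i-1}>4r_i$ for all $i\in[d]$. In addition,
\[
\nu(N>3)=0.01<\nu(3),\qquad \nu(N>2)=0.11<\nu(2),\qquad \nu(N>1)=0.36<\nu(1).
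\]
Choose $z_0\le\bar r_d/16$ and a cube $R$ centered at $\bar r$, small enough that these strict inequalities persist, $\sum_ir_i\le1$, and $r_d\ge\bar r_d/2$. Then $b(Q),b(\bar N)\ge z_0$ and $\delta\ge1/2$. (To have $R\subset(0,1/d)^d$ for large $d$, first multiply $\bar r$ by a small positive constant. This only decreases the three tail masses above.)

\paragraph{Claim 1.} \emph{We have $G(P_1)=\dots=G(P_{d+1})$, and no day $Y\le Q$ is cheaper. Also $G(Q+1)=G(Q)-z$, and no day $Y>Q$ is cheaper than $Q+1$.}

By \eqref{eq:inc}, $G(1)>G(2)>G(3)>G(4)$, and $P_1=4$. For $i\in[d]$, \eqref{eq:inc} and \eqref{eq:tail} give
\[
G(P_i+1)-G(P_i)=\tfrac14r_{i-1}-r_i=G(P_i+1)-G(P_{i+1})>0.
\]
Finally, \eqref{eq:inc} gives $G(Q+1)-G(Q)=-z$ and
\[
G(Q+2)-G(Q+1)=\tfrac12\nu(\bar N)=G(Q+2)-G(Q+3).
\]
This proves the claim. Since $\delta\ge1/2$, part (a) follows.

\medskip
We now choose $q$. Let $\eta(y)=(f(y,P_i))_{i\in[d]}$, and let $\bar y$ be uniform on $\{P_1,\dots,P_{d+1}\}$. Buying on day $4$ has ratio $1$ for $N\le2$, ratio $3/2$ for $N=3$, and ratio $5/2$ for $N\ge4$. Therefore
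\[
G(4)=1+\sum_{i\in[d]}r_i+\tfrac12q(r)+\tfrac34r_0.
\]
Define $q$ by requiring that this expression equal
\[
V(r):=v+\langle r,\eta(\bar y)\rangle-\tfrac12\|r-\bar r\|^2,
\]
where the constant $v$ is chosen so that $q(\bar r)=1/10$. By Claim 1, every $y$ supported on $\{P_1,\dots,P_d,Q,Q+1\}$ satisfies
\begin{equation}\label{eq:miss}
f(y,b_{r,z})=V(r)-\langle r,\eta(y)\rangle-z\,y(Q+1).
\end{equation}

\paragraph{Claim 2.} \emph{After shrinking $R$, for every $r\in R$ there is a $y$ supported on $\{P_1,\dots,P_{d+1}\}$ with $\eta(y)=\nabla V(r)$.}

Describe such a $y$ by $x_i=\pr(Y>P_i)$, subject to $1\ge x_1\ge\dots\ge x_d\ge0$. When $N=P_i$, the player pays $2j+3$ if $Y=P_j\le P_i$, and pays $2i+2$ if $Y>P_i$. Hence
\[
2\eta_i(y)=5+2(x_1+\dots+x_{i-1})-x_i.
\]
This affine map of $x$ is triangular and invertible, and $\bar y$ corresponds to an interior point of the feasible set. Its image therefore contains a neighborhood of $\eta(\bar y)$. As $\nabla V(r)=\eta(\bar y)-(r-\bar r)$, the claim follows.

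\medskip
Take this $y$, and if $z>0$, move its mass at $Q$ to $Q+1$. The move does not change $\eta(y)$, and by Claim 1 the resulting $y$ is optimal for $\xi_{r,z}$. By \eqref{eq:miss},
\begin{align*}
f(y,b_{r',z'})-f(y,b_{r,z})&=V(r')-V(r)-\langle r'-r,\nabla V(r)\rangle-(z'-z)\,y(Q+1)\\
&\le-\tfrac12\|r'-r\|^2+|z'-z|.
\end{align*}
This proves part (b). \hfill$\square$

\subsection{Proof of Proposition~\ref{pro:net}}

Use the single miss distribution $b=b_{\bar r,z}$ for all predictions, so that $U_{\{b\}}=F$. At odds $\bar r+s$, the measure $\nu$ of the previous proof (taken at $\bar r$) gains the term $\sum_is_ie_{P_i}$. For small $\|s\|$, the strict inequalities $G(1)>\dots>G(4)$ and $G(P_i+1)>G(P_{i+1})$ persist. The increments of $G$ from day $Q$ onward do not change, and \eqref{eq:inc} gives
\begin{equation}\label{eq:shift}
2\big(G(P_{i+1})-G(P_i)\big)=-s_i+2\sum_{j>i}s_j,\qquad i\in[d].
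\end{equation}
The small vectors $s$ that make all these differences negative form a nonempty open set. The corresponding predictions therefore contain a cube. Fix a small constant $c_2$ less than its side, and let $\epsilon_0=c_2T^{-1/(d+2)}$.

\paragraph{Case I: $\epsilon\le\epsilon_0$.}
The cube contains $k=\lfloor T^{1/(d+2)}\rfloor^d$ predictions at pairwise distances greater than $\epsilon_0$. Cycle through them. Each becomes a net point, and its copy of the master sees at most $2T/k$ instances.

Let $z=\pm c_1\sqrt{k/T}$, with one uniformly random sign. At each of these predictions, $Q$ is the best day among $Y\le Q$, so a wrong day loses at least $|z|/2$. As in Step 1 of the proof of Theorem~\ref{thm:lb}, each copy is wrong with probability at least $1/4$ in each of its rounds. For one of the two signs, the regret is at least $c_1\sqrt{kT}/8=\Omega(T^{(d+1)/(d+2)})$.

\paragraph{Case II: $\epsilon>\epsilon_0$.}
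Let $z=0$ and $s=(\pm c_3\epsilon_0,0,\dots,0)$, with an independent uniform sign in each round. For a small constant $c_3$, the two predictions are within distance $\epsilon_0$. One copy then handles all rounds, and its choice is independent of the current sign.

By \eqref{eq:shift}, under the plus sign every $Y\le4$ has $G(Y)\ge G(6)+c_3\epsilon_0/2$. Under the minus sign, every $Y\ge5$ has $G(Y)\ge G(4)+c_3\epsilon_0/2$. The expected regret is thus at least $c_3\epsilon_0T/8=\Omega(T^{(d+1)/(d+2)})$, and some fixed sign sequence attains it. \hfill$\square$

\section{Technical Proofs for the Learning Algorithms}\label{app:ub}

\subsection{Proof of Lemma~\ref{lem:env}}

For all $s\ge0$ we have $Ls^\beta\le Lh^\beta+\lambda s^2$, as one sees from the cases $s\le h$ and $s>h$. For $w\in\Omega$ and $x\in\Theta$, with $g$ as in Definition~\ref{dfn:reg}, put
\[
A_{w,x}(\theta)=U(w;x)+Lh^\beta+\langle g,\theta-x\rangle+\lambda\|\theta-x\|^2-\lambda\|\theta\|^2.
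\]
This function is affine in $\theta$. Its slope is $g-2\lambda x$, which has norm at most $3\sqrt d\,\lambda$. Add the constant function $1$ to this family. For each member $A$ of the family, some $w$ satisfies
\begin{equation}\label{eq:dom}
0\le F(w;\theta)\le A(\theta)+\lambda\|\theta\|^2\qquad\text{for all }\theta\in\Theta.
\end{equation}

Let $\Psi$ be the infimum of the family. By \eqref{eq:dom}, every member is at least $-d\lambda$ at $\theta_1$, and hence at least $-4d\lambda$ on $[0,1]^d$. So $\Psi$ is finite, concave and $3\sqrt d\lambda$-Lipschitz, and it lies in $[-\Lambda,1]$ on the cube. Thus $\psi:=\Psi/\Lambda$ belongs to $\calc$. Taking $x=\theta$ and the infimum over $w$ gives (a).

For (b), normalize the weights to have sum $1$, and let $\bar\theta=\sum_t\mu_t\theta_t\in[0,1]^d$. Averaging \eqref{eq:dom} and taking the infimum over $A$ gives
\[
\inf_w\sum_t\mu_tF(w;\theta_t)\le\Lambda\psi(\bar\theta)+\lambda\sum_t\mu_t\|\theta_t\|^2.
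\]
Since $\psi(\bar\theta)\le a(\bar\theta)=\sum_t\mu_ta(\theta_t)$, the claim is valid. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:poly}}

Choose a supergradient $g(x)$ of $\psi$ at each $x\in[0,1]^d$. The points $x-g(x)$ lie in $[-1,2]^d$, which is covered by at most $(4/h)^d$ cubes of side $h$. For each cube that contains such a point, pick one corresponding $x_j$, and let $a_j(x)=\psi(x_j)+\langle g(x_j),x-x_j\rangle$.

Suppose $x-g(x)$ lies in the cube of $x_j$. Using $\psi(x_j)\le\psi(x)+\langle g(x),x_j-x\rangle$, we obtain
\[
a_j(x)-\psi(x)\le\langle g(x_j)-g(x),\,x-x_j\rangle\le\tfrac14\big\|(x-g(x))-(x_j-g(x_j))\big\|^2\le dh^2/4.
\]
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:ub}}

We use two published results.
\begin{itemize}
\item For $\varepsilon\in(0,1]$, the convex $1$-Lipschitz functions $[0,1]^d\to[-1,1]$ have an $\varepsilon$-cover in the supremum norm of size $\exp(O(\varepsilon^{-d/2}))$~\cite{Bro76}.
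\item For $n$ experts with losses in $[0,1]$, exponential weights has regret at most $\sqrt{(T/2)\ln n}$ on every sequence of at most $T$ rounds \cite[Theorem 2.2]{CL06}.
\end{itemize}

Fix $h\in(0,1]$. By the first result, there is a set $\hat\calc\subset\calc$ with $\ln|\hat\calc|=O(h^{-d})$ that approximates every member of $\calc$ within $h^2$ on the cube. Each $\hat\psi\in\hat\calc$ defines an expert. The expert takes the functions $a_j$ that Lemma~\ref{lem:poly} gives for $\hat\psi$, and keeps one copy of $\cala$ for each $j$. It sends round $t$ to the first $j$ that minimizes $a_j(\theta_t)$. We run exponential weights over these experts, at a cost of $O(\sqrt{Th^{-d}})$.

Given $U$, take $\psi$ from Lemma~\ref{lem:env}, and consider an expert $\hat\psi$ within $h^2$ of $\psi$. Let $\mathcal T_j$ be the set of rounds it sends to $j$. This set is deterministic. Since $a_j+h^2\ge\psi$ on the cube, Lemma~\ref{lem:env}(b) bounds the expected cost of copy $j$ by
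\[
\rho\sqrt{|\mathcal T_j|}+\sum_{t\in\mathcal T_j}\Big(\Lambda\big(a_j(\theta_t)+h^2\big)+\lambda\|\theta_t\|^2\Big).
\]
For $t\in\mathcal T_j$ we have $a_j(\theta_t)\le\psi(\theta_t)+(1+d/4)h^2$. Also $\Lambda h^2=4dLh^\beta$. By Lemma~\ref{lem:env}(a), each summand is therefore at most $U^*(\theta_t)+O(Lh^\beta)$. Summing over $j$ with the Cauchy--Schwarz inequality gives
\[
\preg(U)=O\big(\rho\sqrt{Th^{-d}}+Lh^\beta T\big).
\]
This has the stated order whenever $h$ is within a factor $2$ of $(L^2T)^{-1/(d+2\beta)}$, which lies in $[T^{-1/d},1]$.

The learner just described depends on $\beta$ and $L$ only through $h$. We therefore run it for every power of two in $[T^{-1/d},1]$, and combine the runs by exponential weights. This adds $O(\sqrt{T\ln(1+\log_2T)})=O(T^{(d+2)/(d+4)})$, which is within the stated bound. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:ski}}

Divide all ratios by $\max f$. For fixed $(\ell,u)$, the upper bound is then affine and $1$-Lipschitz in $\delta$. Run the learner of Theorem~\ref{thm:ub} with $d=1$ separately for each of the at most $\bar N^2$ intervals. Its proof is unchanged when fewer than $T$ rounds are played, so each run has regret $O(\rho T^{3/5})$. The lower bound is Theorem~\ref{thm:lb}(i) with $d=1$ and $\ell=u=4$. \hfill$\square$

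\subsection{Proof of Theorem~\ref{thm:auction}}

All bids lie in $[0,2]$, so $\tau_t-f_{j,t}\in[-1,2]$. Round $t$ multiplies $W_j$ by $1+\kappa\alpha_{j,t}(\tau_t-f_{j,t})\ge4/5$, so all wealths stay positive. The total wealth starts at $1$ and never exceeds $1+2\kappa T\le T+1$.

\paragraph{Claim 1.} $\ex\sum_tf(w_t,I_t)\le\ex\sum_t\tau_t+1/\kappa$.

Let $\hat f_t$ be the learner's cost on $I_t$, averaged over its random choice in round $t$. If some probability is left unallocated, then $\tau_t=2$ exceeds the cost incurred on that part. The total wealth therefore grows in round $t$ by at most $\kappa(\tau_t-\hat f_t)$. Its growth over all rounds is at least $-1$, which proves the claim.

\paragraph{Claim 2.} \emph{If $\varphi_j$ is valid, then} $\ex\sum_t[\tau_t-\mathrm{bid}_{j,t}]^+\le\big(\ln(J(T+1))+\rho^2/4\big)/\kappa$.

Put $\mu_t=\ex\,\alpha_{j,t}$ and $n=\sum_t\mu_t$. The wealth $W_j$ grows overall by a factor of at most $J(T+1)$. Since $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$,
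\begin{equation}\label{eq:wealth}
\ex\sum_t\alpha_{j,t}(\tau_t-f_{j,t})\le\frac{\ln(J(T+1))}{\kappa}+4\kappa n.
\end{equation}

Let $X_t$ indicate that $I_t$ is passed to $\cala_j$. For every $w$ and every realization,
\[
\sum_tX_t\big(f_{j,t}-f(w,I_t)\big)\le\rho\Big(\sum_tX_t\Big)^{1/2}.
\]
The value $\alpha_{j,t}$ is determined before $I_t$ is drawn, and it is the mean of $X_t$ given the past and $I_t$. Taking expectations, applying Jensen's inequality, and then taking the infimum over $w$ gives
\[
\ex\sum_t\alpha_{j,t}f_{j,t}\le\inf_w\sum_t\mu_tF(w;\theta_t)+\rho\sqrt n.
\]
Apply validity to the rounds with $\varphi_j(\theta_t)<1$, and use $F\le1$ on the others. This bounds the infimum by $\sum_t\mu_t(\mathrm{bid}_{j,t}-5\kappa)$. Also $\rho\sqrt n\le\kappa n+\rho^2/(4\kappa)$. When we add \eqref{eq:wealth}, the multiples of $\kappa n$ cancel, leaving
\[
\ex\sum_t\alpha_{j,t}(\tau_t-\mathrm{bid}_{j,t})\le\frac{\ln(J(T+1))+\rho^2/4}{\kappa}.
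\]
By the allocation rule, $\alpha_{j,t}=1$ if $\mathrm{bid}_{j,t}<\tau_t$, and $\alpha_{j,t}=0$ if $\mathrm{bid}_{j,t}>\tau_t$. Each summand thus equals $[\tau_t-\mathrm{bid}_{j,t}]^+$, which proves the claim.

\medskip
A valid claim is nonnegative at every $\theta_t$, so $\mathrm{bid}_{j,t}\le\varphi_j(\theta_t)+5\kappa$ for $j\in S$. Hence
\[
\tau_t\le\min_{j\in S}\varphi_j(\theta_t)+5\kappa+\sum_{j\in S}[\tau_t-\mathrm{bid}_{j,t}]^+.
\]
Sum over $t$, apply both claims, and use $1+|S|\rho^2/4\le2|S|\rho^2$. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:eff}}

Let $h=(L^2T)^{-1/(d+2\beta)}$, and let $\lambda,\Lambda$ be as in Lemma~\ref{lem:env}. Use all claims
\[
\Lambda\big(\langle g,\theta\rangle+v\big)+\lambda\|\theta\|^2,\qquad (g,v)\in h^2\mathbb Z^{d+1},\quad\|g\|_\infty\le2,\quad|v|\le2+\sqrt d.
\]
Since $h^{-d}\le T$, there are $J=O(h^{-2(d+1)})=O(T^4)$ of them.

Given $U$, take $\psi$ from Lemma~\ref{lem:env} and its tangent planes from Lemma~\ref{lem:poly}. Their slopes have norm at most $1$, and their intercepts have absolute value at most $1+\sqrt d$. Round every coefficient up to a multiple of $h^2$. On $[0,1]^d$, this raises each plane by an amount between $0$ and $(d+1)h^2$. By Lemma~\ref{lem:env}, we obtain a set $S$ of $O(h^{-d})$ valid claims from our list with $\min_{j\in S}\varphi_j\le U^*+O(Lh^\beta)$ on $\Theta$.

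Let $D=h^{-d}\big(\ln(J(T+1))+2\rho^2\big)$. If $\sqrt{D/T}\le1/5$, then Theorem~\ref{thm:auction} with $\kappa=\sqrt{D/T}$ gives
\[
\preg(U)=O\big(Lh^\beta T+\sqrt{DT}\big).
\]
Otherwise $\preg(U)\le T\le5\sqrt{DT}$ for any $\kappa$. Substituting the value of $h$ completes the proof. \hfill$\square$

\end{document}
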